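# Shared Gates and Mixed Activations Reduce the Samples Needed to Find a Hidden Direction on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Activations (MoA) layer combines $K$ activation functions through input-dependent gates that all neurons share. Its existing theory concerns representation. We show that it also changes how much data gradient training needs. We study single-index models on the sphere with information exponent $k\ge3$, and MoA layers of polynomial width with tanh gates and small initialization. Success means that a gate aligns with the hidden direction.

*With standard activations*, we prove a dictionary law. For a nondegenerate dictionary of size $3\le K\le k$ and width at least $d^K$, a bounded number of idealized Muon steps reaches constant overlap just above $d^{k-K/2}$ samples and fails just below. Each activation thus saves a factor $\sqrt d$, down to the conjectured computational limit $d^{k/2}$. The six activations originally proposed for MoA reach this exponent for every $k\le6$.

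*With activations whose low-degree coefficients vanish*, unmodified one-pass SGD recovers the direction from $\widetilde O(d^{k-1/2}/\sqrt m)$ samples at width $d\le m\le d^{k-1}$, which is $\widetilde O(d^{k/2})$ at the largest width. In contrast, for noisy binary labels and the correlation loss, SGD needs $\widetilde\Omega(d^{k-1})$ samples on fixed-activation layers, on SwiGLU, and on MoA with untied gates.

## 1 Introduction

Wang, Wang, Xia, Shen and Zhong [1] introduced MoA as a replacement for the feedforward network (FFN) layers of language models. It adds only $O(d)$ parameters to a layer, and it lowers the pre-training loss at a fixed token budget. They prove that MoA represents certain functions that no finite fixed-activation layer represents, and they note that this does not describe optimization.

A comparison at a fixed token budget raises a statistical question: **can a few shared gates let gradient training find a feature from much less data?**

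We study this in the single-index model, where the label depends on one hidden direction. If the link has information exponent $k$, online SGD on a neuron needs about $d^{k-1}$ samples [2, 3]. Specially designed algorithms need about $d^{k/2}$. Whether single-pass SGD can reach the smaller rate is asked, for Gaussian inputs, in [4]. We take inputs on the sphere, as produced by RMS normalization.

The results concern a scalar-output MoA layer with tanh gates and small initialization. **The contributions** are as follows.

- **A dictionary law.** For a nondegenerate dictionary of $K\ge3$ activations and width at least $d^K$, boundedly many idealized Muon steps reach constant overlap from $O(d^{\max\{k-K/2,\,k/2\}+\varepsilon})$ samples. For $K\le k$, this exponent is the exact threshold of the procedure (Theorem 4.1).
- **The rate $d^{k/2}$ for unmodified SGD.** If the activations have their first nonzero coefficient in degree $k-1$ and the width is at least $d^{k-1}$, then $\widetilde O(d^{k/2})$ samples suffice. Training uses the square loss, one fresh sample per step, and one constant learning rate for all parameters (Theorem 4.3).
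- **The role of sharing.** Giving each neuron its own gates enlarges the function class. Yet for noisy binary labels and the correlation loss, it raises the cost of SGD back to $\widetilde\Omega(d^{k-1})$ at every polynomial width (Theorem 4.4).

For example, the thresholds in Theorem 4.1 for $k=5$ are the following. A single neuron needs about $d^4$ samples.

| Dictionary | Threshold |
|---|---|
| ReLU, LeakyReLU, GELU | $d^{3.5}$ |
| the above and ReLU² | $d^{3}$ |
| the above and SiLU | $d^{2.5}$ |

## 2 Related Works

**Theory of gated FFNs.** Gated layers have been compared with ungated ones through exact representation [1], approximation order [5] and tensor rank [6]. *Our comparison* concerns the number of samples used in training.

**The $d^{k-1}$ barrier.** Ben Arous, Gheissari and Jagannath [2] identified this rate for online SGD on one vector. Abbe, Boix-Adserà and Misiakiewicz [7] conjectured a counterpart for fully connected networks on Gaussian or Boolean data, and expected it to extend to other regular architectures. Barzilai and Shamir [8] proved lower bounds of this order for vanilla SGD. Theorem 4.4 is a bound of the same kind, which we prove in order to have a baseline in exactly our setting.

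**Reaching $d^{k/2}$.** For Gaussian inputs, known gradient methods modify the training rule by smoothing [9, 10], weight perturbation [4], or Langevin noise with averaging [11]. For tensor PCA, Ding et al. [12] use a matrix parameterization, identity initialization and normalized steps. Joshi, Koubbi, Misiakiewicz and Srebro [3] showed that smoothing exploits fluctuations of the input norm, which are absent on the sphere. There they obtain $d^{k-1}$ by online SGD and $d^{k/2}$ by tensor unfolding, a spectral method going back to [13] and also used in [14].

Unfolding is the closest antecedent of our mechanism, and the rate $d^{k/2}$ itself is not new. *What we add* is that ordinary training of a shared gate carries out an unfolding, with an efficiency set by the dictionary and the width. Our SGD proof uses second moments in the manner of streaming PCA [15]. Alignment while the output is still small is known as silent alignment [16].

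**Spectral optimizers.** Muon [17] orthogonalizes matrix gradients. Its amplification of weak directions has been studied for associative memories [18] and anisotropic phase retrieval [19]. *Here* the inputs are isotropic, and the weak direction lies in the space of activation functions.

## 3 Method

**Notations.** We let $d\to\infty$ with $k$ and $K$ fixed. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms. "With high probability" means with probability tending to one, and $O_P,o_P$ have their usual meanings.

The input $x$ is uniform on the sphere of radius $\sqrt d$. The hidden direction $\theta$ is a unit vector, and $z=\theta\cdot x$. The *overlap* of a vector $u$ is $|u\cdot\theta|/|u|$.

Let $h_0,h_1,\dots$ be the orthonormal polynomials for the law of $z$, and put $\hat\chi_r=\mathbb E[\chi(z)h_r(z)]$. A function $\chi$ has *order at least $j$* if $\hat\chi_r=0$ for all $r<j$.

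### 3.1 Data

Samples are independent. The law of $y$ given $x$ depends on $x$ only through $z$, and may vary with $d$. Let $g(z)=\mathbb E[y\mid z]$. We assume throughout that $g$ has order at least $k\ge3$ and that, for a constant $c_0>0$,

$$|\hat g_k|\ge c_0,\qquad \mathbb E[y^2\mid z]\ge c_0,\qquad \sup_d\mathbb E|y|^p<\infty\ \text{ for every }p.$$

This includes $y=h_k(z)+\mathcal N(0,1)$, and binary labels of information exponent $k$. For binary labels, the low-degree conjecture implies that polynomial-time algorithms need $d^{k/2}/\operatorname{polylog}d$ samples even to detect the signal [3, Theorem 1].

### 3.2 Mixture of Activations

We use the Type-I MoA layer of [1], with the tanh gates of its theory section:

$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sum_{i=0}^{K-1}\tanh(u_i\cdot x)\,\sigma_i(w_j\cdot x).$$

The gates form a matrix $U\in\mathbb R^{d\times K}$, and the neurons form a matrix $W$. Write $\sigma=(\sigma_0,\dots,\sigma_{K-1})^\top$, so that $\hat\sigma_r\in\mathbb R^K$ has entries $\hat\sigma_{i,r}$. The activations are locally Lipschitz, with $|\sigma(t)|+|\sigma'(t)|\le C(1+|t|)^C$ uniformly in $d$.

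For a dictionary that does not depend on $d$, let $H_r=\mathbb E[\sigma(z_0)\mathrm{He}_r(z_0)]\in\mathbb R^K$, where $z_0\sim\mathcal N(0,1)$ and $\mathrm{He}_r$ is the Hermite polynomial. We call the dictionary **$k$-nondegenerate** if

- $H_0,\dots,H_{K-1}$ are linearly independent, and
- in the case $k>K$, so are $H_0,\dots,H_{K-2},H_{k-1}$.

### 3.3 Training

**Initialization.** We set $a=0$ and independently draw uniform unit vectors $w_j$ and gates $u_i\sim\mathcal N(0,\tau^2I/d)$. The width and the sample size are at most polynomial in $d$. We take $0<\tau\le d^{-A}$, where $A$ is a sufficiently large constant depending on the other fixed quantities.

**Loss.** Theorems 4.1 and 4.3 hold for both the square loss $\frac12(y-f(x))^2$ and the correlation loss $-yf(x)$.

**SGD.** Each step uses one fresh sample and updates $(a,U,W)$ with the same learning rate $\eta$.

**Idealized Muon.** Each step averages the gradient over $B$ fresh samples. Each of the matrices $U,W$ moves by $\eta$ times the polar factor of its negative gradient, that is, the matrix obtained by replacing the nonzero singular values with one. The vector $a$ takes a gradient step of size one. There is no momentum.

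## 4 Theory

### 4.1 A Dictionary Law for Standard Activations

**Theorem 4.1 (Dictionary law).** *Fix a $k$-nondegenerate dictionary of size $K\ge3$, a number $\varepsilon\in(0,1/4]$ and an integer $T\ge1$. Let $m\ge d^K$ and*

$$\alpha=\max\{k-K/2,\ k/2\}.$$

*In the setting of Section 3, run $T$ idealized Muon steps with $\eta=\tau/(2T)$.*

1. *If $B=\lceil d^{\alpha+\varepsilon}\rceil$ and $T\ge10/\varepsilon$, then with high probability some gate ends with overlap at least $c$, where $c>0$ depends only on the dictionary and $k$. Moreover, a linear combination of the columns of the last gate gradient, determined by the dictionary, $k$ and $d$, has overlap $1-o_P(1)$.*
2. *If $K\le k$ and $B=\lceil d^{\alpha-\varepsilon}\rceil$, then every gate has overlap $O_P(d^{-1/2})$ at every step.*

The hypothesis holds for the dictionary of [1].

**Proposition 4.2 (Standard dictionaries).** *The first $K$ members of the list*

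$$\mathrm{ReLU},\ \mathrm{LeakyReLU},\ \mathrm{GELU},\ \mathrm{ReLU}^2,\ \mathrm{SiLU},\ \tanh$$

*are $k$-nondegenerate whenever $3\le k\le K\le6$, and also when $k=5$ and $K\in\{3,4\}$.*

The proofs are in Appendix A.2. The next two paragraphs are informal.

**Main insight of sharing.** Multiplying the label by a gate lowers its information exponent from $k$ to $k-1$. Each output weight therefore receives a weak signal proportional to $(u_i\cdot\theta)(w_j\cdot\theta)^{k-1}$. The gate gradient then pools these signals over all neurons. The resulting drift is *linear* in $u_i\cdot\theta$ for every $k$, with strength $d^{-(k-1)}$.

**Main insight of mixing.** The same loop returns sampling noise. An activation of order $\ell$ returns noise of size $d^{(1-\ell)/2}/B$. The standard activations have order zero or one, but $K$ of them span a function of order $K-1$. The corresponding combination of gate gradients is tiny and comparatively clean, and Muon raises it to unit size without being told the combination. Equating signal and noise gives $B=d^{k-K/2}$.

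### 4.2 Unmodified SGD and the Role of Sharing

If the low-degree coefficients are removed in advance, neither orthogonalization nor batching is needed.

**Theorem 4.3 (One-pass SGD).** *In the setting of Section 3, suppose that every $\sigma_i$ has order at least $\ell$, where $1\le\ell\le k-1$, and that $|\hat\sigma_{k-1}|\ge c_0$. Let $m\ge d$ and*

$$T\ge\frac{d^{k-1/2}\log^5d}{\sqrt{\min\{m,d^\ell\}}},\qquad \eta=\frac{C_0\,d^{(k-1)/2}\log d}{T},$$

*where $C_0$ is a sufficiently large constant. After $T$ steps of SGD, $|U^\top\theta|/|U|\to1$ in probability. In particular, $\lceil d^{k/2}\log^5d\rceil$ samples suffice when $\ell=k-1$ and $m\ge d^{k-1}$.*

One gate is enough here. For $k\le6$, its activation can be a linear combination of the six standard ones, with coefficients depending only on $k$ and $d$. The proof also covers sigmoid gates when $\sum_i\sigma_i=0$, because $\operatorname{sigmoid}(t)=\frac12+\frac12\tanh(t/2)$.

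For the comparison, define a **local learner** as a sequence of matrices $V_t\in\mathbb R^{d\times q}$, with $q$ fixed, such that $V_0$ has a rotation-invariant law and

$$V_{t+1}=V_t\Gamma_t+x_t\gamma_t^\top.$$

Here $\Gamma_t\in\mathbb R^{q\times q}$ and $\gamma_t\in\mathbb R^q$ are arbitrary measurable functions of $V_0^\top V_0$, an independent random seed, and $(y_n,V_n^\top x_n)_{n\le t}$.

**Theorem 4.4 (Layers without sharing).** *Suppose also that $y\in\{\pm1\}$ and $|g|\le1-c_0$. For every local learner, with probability at least $1-Ce^{-c\log^2d}$, every vector in the column space of $V_t$ has overlap at most $d^{-1/2}\log d$, for all*

$$t\le(d/\log^2d)^{k-1}.$$

*The constants depend only on $k,q,c_0$.*

The proofs are in Appendix A.3.

**Main insight of the separation.** Under the correlation loss, each unit of a layer without shared parameters is a local learner. This covers fixed activations, per-neuron learnable activations, SwiGLU, and MoA with separate gates for each neuron. Step sizes are arbitrary, and minibatch accumulators and momentum buffers count as extra columns. A union bound covers any polynomial width.

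So, with the same data, loss, activations and optimizer, tying the gates lowers the sample exponent from at least $k-1$ to $k/2$. The untied layer represents everything the tied one does, so the gain does not come from expressivity.

Theorem 4.4 does not cover other couplings between units, such as the square-loss residual or Muon applied across neurons. It also excludes coordinatewise optimizers such as Adam.

## 5 Conclusion

In the model studied here, shared gates pool evidence across neurons, and a diverse dictionary cancels low-degree noise. Together they reduce the data needed to find a feature by a polynomial factor.

The results concern the search for the direction at small initialization. They do not address the later fitting of the link, Type-II MoA, or general sigmoid gates, and they do not establish the cause of the language-model gains in [1]. It remains open whether plain SGD obeys the dictionary law with untuned activations.

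## Appendix A. Proofs

### A.1 Common Estimates

**Additional Notations.** Let $s=d^{-(k-1)/2}$. Using the *initial* neurons, define $\Psi(x)\in\mathbb R^{m\times K}$ by $\Psi(x)_{ji}=m^{-1/2}\sigma_i(w_j\cdot x)$. Put

$$v(w)=\mathbb E[y\,x\,\sigma(w\cdot x)^\top],\qquad MU=\mathbb E[y\,\Psi(x)U^\top x].$$

Thus $M:\mathbb R^{d\times K}\to\mathbb R^m$ is linear, with $(MU)_j=m^{-1/2}\langle v(w_j),U\rangle$. With $e_i$ the standard basis of $\mathbb R^K$, set

$$\kappa_i(x,x')=\Psi(x')^\top\Psi(x)e_i,\qquad J_i(x)=M^\top\Psi(x)e_i.$$

We use the following facts about spherical harmonics [20, Chapter 2]. The space $\mathcal H_r$ of degree-$r$ harmonics has dimension $N_r$, which increases with $r$ and is of order $d^r$ for fixed $r$. Let $P_r(\rho)=N_r^{-1/2}h_r(\sqrt d\rho)$. The projection onto $\mathcal H_r$ has kernel $N_rP_r(x\cdot x'/d)$. For unit vectors $w,w'$,

$$\mathbb E[\chi(w\cdot x)\psi(w'\cdot x)]=\sum_r\hat\chi_r\hat\psi_rP_r(w\cdot w').\tag{1}$$

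Laplace's formula states that $P_r(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\rho')^r$, where $\rho'$ is a coordinate of a uniform point of $S^{d-2}$. The base has modulus at most one, so

$$\sup_{r\ge j}|P_r(\rho)|\le C_j(|\rho|+d^{-1/2})^j.\tag{2}$$

If $\rho$ is a coordinate of a uniform unit vector, the right side is $O(d^{-j/2})$ in every fixed $L^p$.

We also use the Marcinkiewicz–Zygmund (MZ) inequality: for $p\ge2$, the centered average of $n$ i.i.d. Hilbert-valued variables has $L^p$ norm at most $C_pn^{-1/2}$ times that of one variable.

**Lemma A.1 (Kernel bounds).** *If $\sigma_i$ has order at least $j$, then for every fixed $p\ge2$,*

$$\|\kappa_i\|_p=O_P(d^{-j/2}+m^{-1/2}),\qquad \|J_i\|_p=s\cdot O_P(d^{-\max\{j,k-1\}/2}+m^{-1/2}).$$

*Proof.* Each entry of $\kappa_i$ is an average over the neurons. By (1), its mean is $\sum_{r\ge j}\hat\sigma_{i,r}\hat\sigma_{i',r}P_r(x\cdot x'/d)$. The first bound follows from (2) and MZ.

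For the second, let $v_\chi(w)=\mathbb E[y\,x\,\chi(w\cdot x)]$ and $\rho=w\cdot\theta$. By reflection symmetry, $v_\chi(w)\in\operatorname{span}(\theta,w)$. The function $zg$ has order at least $k-1$, so (1) and (2) give

$$|\theta\cdot v_\chi|\le C\|\chi\|_2(|\rho|+d^{-1/2})^{k-1},\qquad |w\cdot v_\chi|\le C\|z\chi\|_2(|\rho|+d^{-1/2})^{k}.\tag{3}$$

These two products control $|v_\chi|$ when $|\rho|\le1/2$. The complementary event has exponentially small probability, and $|v_\chi|\le C\|\chi\|_2$ always. Since $|z|\le\sqrt d$, we obtain $\|v_\chi\|_p\le Cs\|\chi\|_2$.

Now $J_i(x)$ is the average of $v(w)\sigma_i(w\cdot x)$ over the neurons. Its fluctuation is $O_P(sm^{-1/2})$ by Hölder and MZ. Column $i'$ of its mean is $v_\chi(x/\sqrt d)$, where

$$\chi=\sum_{r\ge\max\{j,k-1\}}\hat\sigma_{i,r}\hat\sigma_{i',r}N_r^{-1/2}h_r.$$

Terms with $r<k-1$ drop out because $y$ is orthogonal to polynomials in $x$ of degree below $k$. Finally, $\|\chi\|_2\le Cd^{-\max\{j,k-1\}/2}$. ∎

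**Lemma A.2 (Rank-one drift).** *Suppose $m\ge d$ and $|\hat\sigma_{k-1}|\ge c$. Let $\beta=\hat\sigma_{k-1}/|\hat\sigma_{k-1}|$ and $\Theta=\theta\beta^\top$. Then, in operator norm,*

$$M^\top M=s_0^2\,\Theta\otimes\Theta+O_P(s^2/d),$$

*where $s_0\asymp s$ with high probability.*

*Proof.* Let $\gamma=\mathbb E[zg(z)h_{k-1}(z)]\,|\hat\sigma_{k-1}|$. The expectation equals $\hat g_k\mathbb E[zh_{k-1}h_k]=(\sqrt k+o(1))\hat g_k$, so $|\gamma|\asymp1$. Write

$$v(w)=\gamma P_{k-1}(\rho)\Theta+R(w).$$

By (1), $\theta^\top R$ involves only $P_r$ with $r\ge k$. Together with (2), (3) and $\|z\sigma\|_2\le C$, this bounds both $|\theta^\top R|$ and $|w^\top R|$ by $C(|\rho|+d^{-1/2})^k$. As in Lemma A.1, $\|R\|_p\le Csd^{-1/2}$.

Moreover, $\mathbb E_w[P_{k-1}(\rho)R(w)]=0$. Its $\theta$ component vanishes by orthogonality, and the rest vanishes by invariance under rotations fixing $\theta$.

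Expand $M^\top M=m^{-1}\sum_jv(w_j)\otimes v(w_j)$. The cross terms are $O_P(s^2(dm)^{-1/2})$, and the term quadratic in $R$ is $O_P(s^2/d)$. By Chebyshev's inequality, the leading coefficient is

$$s_0^2=\frac{\gamma^2}{m}\sum_jP_{k-1}(w_j\cdot\theta)^2=(1+o_P(1))\frac{\gamma^2}{N_{k-1}}.\qquad\blacksquare$$

From now on, $U_t$ and $a_t$ denote the parameters *divided by $\tau$*, and $F_t(x)=\Psi(x)^\top a_t\in\mathbb R^K$.

**Lemma A.3 (Linearization).** *Fix $A_0$ and let $A$ be sufficiently large. With high probability, until $|U_t|+|a_t|$ first exceeds $d^{A_0}$, the negative sample gradients in $U$ and $a$, divided by $\tau$, are within $d^{-A_0}$ of*

$$y\,x\,F_t(x)^\top\qquad\text{and}\qquad y\,\Psi(x)U_t^\top x.$$

*Proof.* With high probability all labels have magnitude at most $d$. While $|w_j|\le2$, all activation values and slopes are polynomially bounded. Hence $f(x)$, $\tau^{-1}\tanh(\tau u\cdot x)-u\cdot x$ and $\tanh'(\tau u\cdot x)-1$ are $O(\tau^2d^C)$ for each column $u$ of $U_t$.

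Under either optimizer, the total movement of $W$ is $O(\tau d^C)$, which also maintains $|w_j|\le2$. The two gradients depend on $W$ only through activation values, which therefore change by $O(\tau d^C)$. The exponent $C$ does not depend on $A$. ∎

### A.2 Proofs in Section 4.1

#### A.2.1 Adapted Coordinates

By Lemma A.3, the dynamics are

$$a_{t+1}=a_t+\frac1B\sum_ny_n\Psi(x_n)U_t^\top x_n,\qquad U_{t+1}=U_t+\frac{O_t}{2T},$$

where the sum runs over the fresh batch and $O_t$ is the polar factor of

$$G_t=\frac1B\sum_ny_nx_nF_t(x_n)^\top.$$

The formulas for $a_{t+1}$ and $G_t$ hold up to errors $d^{-A_0}$. These are below every scale in the proof when $A_0$ is large, and we omit them. Note that $G_0=0$ exactly. With high probability, all singular values of all $U_t$ lie in $[1/3,2]$, so the norm bound in Lemma A.3 is never reached.

These recursions and the law of $U_0$ are invariant under an orthogonal change of basis of $\mathbb R^K$. Choose the basis given by Gram–Schmidt on $\hat\sigma_0,\dots,\hat\sigma_{K-1}$, and put $\ell=\min\{K,k\}-1$. Since $\hat\sigma_r\to H_r/\sqrt{r!}$ in the original basis, nondegeneracy gives

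$$\sigma_i\text{ has order at least }i,\qquad |\hat\sigma_{i,i}|\ge c,\qquad |\beta_\ell|\ge c,\qquad \beta_i=0\text{ for }i>\ell.$$

Define diagonal matrices $D,\Delta$ and a gain $\Lambda$ by

$$D_i=d^{-i/2}B^{-1/2},\qquad \Delta_i=\sqrt{d/B}\,D_i,\qquad \Lambda=s_0^2/\Delta_\ell\asymp Bd^{-\alpha}.$$

In both parts of the theorem, $d^{5/4}\le B\le s^{-2}$ and $s^2mB\ge d^{5/4}$. Finally, let

$$p_t=\theta^\top U_t\beta,\qquad \bar p_t=\sum_{n<t}p_n,\qquad \xi_t(x)=D^{-1}F_t(x).$$

#### A.2.2 Size of the Branches

**Lemma A.4 (Small balls).** *Let $X_n$ be i.i.d. in a Euclidean space, with $\mathbb E|X-\mathbb EX|^2\ge c$ and $\mathbb E|X|^4\le C$. For every vector $b$ and $\delta\in(0,1)$,*

$$\mathbb P\Big(\Big|b+B^{-1/2}\sum_{n\le B}X_n\Big|\le\delta\Big)\le C'(\sqrt\delta+\delta^{-3/2}B^{-1/2}),$$

*where $C'$ depends only on $c,C$.*

*Proof.* Call the vector $S$, and let $\omega$ be an independent standard Gaussian vector. Then $\mathbb P(|S|\le\delta)\le2\mathbb P(|\omega\cdot S|\le\delta)$.

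Let $V$ be the variance of $\omega\cdot X$ given $\omega$, and let $\lambda_i$ be the eigenvalues of $\operatorname{Cov}X$. We have

$$\mathbb P(V\le\delta)\le e\,\mathbb Ee^{-V/\delta}=e\prod_i(1+2\lambda_i/\delta)^{-1/2}\le e\sqrt{\delta/(2c)}.$$

On $\{V>\delta\}$, the Berry–Esseen theorem bounds the conditional probability by $\sqrt\delta+C''\delta^{-3/2}B^{-1/2}\mathbb E_X|\omega\cdot(X-\mathbb EX)|^3$. Average over $\omega$. ∎

**Lemma A.5 (Branches).** *For $1\le t\le T$:*

- *(a) $\|\xi_t\|_8=O_P(1)$;*
- *(b) $\|(\mathbb E_x\xi_t\xi_t^\top)^{-1}\|=O_P(1)$;*
- *(c) $M^\top a_t=s_0^2\big(\bar p_t\Theta+O_P(d^{-5/8})\big)$.*

*Proof.* Each increment of $a$ is $MU+\zeta$, where $U$ is the current gate matrix and $\zeta$ is conditionally a centered average of $B$ i.i.d. terms.

(a) The increment adds two terms to coordinate $i$ of $F$: the function $\langle J_i(x),U\rangle$, and a centered average of $y'\kappa_i(x,x')^\top U^\top x'$. By Lemma A.1, Hölder and MZ, their $L^8$ norms are $O_P(sd^{-i/2})$ and $O_P(B^{-1/2}d^{-i/2})$. Both are $O_P(D_i)$.

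(b) Write $F_t=\sum_r\hat\sigma_rY_r$, where $Y_r(x)=m^{-1/2}\sum_ja_{t,j}h_r(w_j\cdot x)\in\mathcal H_r$. By orthogonality,

$$\mathbb E_x\xi_t\xi_t^\top\succeq\sum_{r<K}\frac{\|Y_r\|_2^2}{D_r^2}\,b_rb_r^\top,\qquad b_r=D_rD^{-1}\hat\sigma_r=\hat\sigma_{r,r}e_r+O(d^{-1/2}).$$

It suffices to show $D_r/\|Y_r\|_2=O_P(1)$ for each $r<K$.

Condition on everything before the batch that produces $a_t$. Then $Y_r/D_r$ is a fixed element of $\mathcal H_r$ plus $B^{-1/2}$ times a sum of $B$ independent copies of

$$X(\cdot)=d^{r/2}y'\,\frac1m\sum_j\big(x'^\top U_{t-1}\sigma(w_j\cdot x')\big)\,h_r(w_j\cdot{}).$$

Replacing the average over neurons by its expectation gives

$$X^\infty(x)=d^{r/2}y'\,(x'^\top U_{t-1}\hat\sigma_r)\,P_r(x\cdot x'/d).$$

Apply MZ to the kernel $m^{-1}\sum_j\sigma(w_j\cdot x')h_r(w_j\cdot x)$, and then Hölder. This gives $(\mathbb E\|X-X^\infty\|_2^4)^{1/4}=O_P(d^{r/2}m^{-1/2})=o_P(1)$.

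We have $\|X^\infty\|_2\asymp|y'\,x'^\top U_{t-1}\hat\sigma_r|$. Its fourth moment is bounded. Its second moment is bounded below, because $\mathbb E[y^2\mid x]\ge c_0$ and $|U_{t-1}\hat\sigma_r|\ge c/3$.

The mean of $X^\infty$ is zero for $r=0$. For $r\ge1$, the projection formula bounds its norm by $Cd^{r/2}/N_r=o(1)$. Lemma A.4 therefore applies with high probability, and proves (b).

(c) Lemma A.2 gives $M^\top MU_n=s_0^2p_n\Theta+O_P(s^2/d)$. Lemma A.1 gives

$$|M^\top\zeta|=O_P\big(B^{-1/2}\max_i\|J_i\|_4\big)=s^2\,O_P\big(B^{-1/2}+(s^2mB)^{-1/2}\big)=O_P(s^2d^{-5/8}).$$

Sum over the steps. ∎

#### A.2.3 The Gate Gradient

**Lemma A.6 (Graded noise).** *For $1\le t<T$, write $G_t=M^\top a_t+Z_t$ and $S_t=(G_t^\top G_t)^{1/2}$. With high probability $S_t$ is invertible, and*

$$|Z_t\Delta^{-1}|=O_P(1),\qquad |\theta^\top Z_t\Delta^{-1}|=O_P(d^{-1/2}),\qquad \|\Delta S_t^{-1}\|=O_P(1).$$

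*Proof.* Condition on the past. Then $Z_t$ is centered, and

$$G_t\Delta^{-1}=(Bd)^{-1/2}\sum_ny_nx_n\xi_t(x_n)^\top.$$

The first two claims follow by computing variances and using Lemma A.5(a).

Let $\Pi$ project onto the orthogonal complement of the columns of $M^\top a_t$. Its range has codimension at most $K$. The matrices $X_n=d^{-1/2}y_n\Pi x_n\xi_t(x_n)^\top$ are i.i.d. and centered. The Gram matrix of $\Pi G_t\Delta^{-1}$ is

$$\frac1B\sum_nX_n^\top X_n+\frac1B\sum_{n\ne n'}X_n^\top X_{n'}.$$

Since $d-|\Pi x|^2$ has bounded moments, the first term is $\mathbb E[y^2\xi_t\xi_t^\top]+o_P(1)$. The second has conditional second moment at most $2\mathbb E|X_1^\top X_2|^2$. This is $O_P(1/d)$ by Hölder, because $\|x^\top\Pi x'\|_p=O(\sqrt d)$.

The Gram matrix is thus at least $c_0\mathbb E_x\xi_t\xi_t^\top-o_P(1)I$. By Lemma A.5(b), uniformly in $b\in\mathbb R^K$,

$$|\Delta b|\le O_P(1)\,|\Pi G_tb|\le O_P(1)\,|S_tb|.\qquad\blacksquare$$

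#### A.2.4 Proof of Theorem 4.1

Since $O_t=G_tS_t^{-1}$, Lemmas A.5 and A.6 give, for $t\ge1$,

$$\theta^\top O_t=s_0^2\big(\bar p_t\beta+O_P(d^{-5/8})\big)^\top S_t^{-1}+O_P(d^{-1/2}).\tag{4}$$

**Part 1.** Here $\Lambda\asymp d^\varepsilon$. The same lemmas give

$$G_te_\ell=\Delta_\ell\big(\Lambda\bar p_t\beta_\ell\,\theta+O_P(1)\big).\tag{5}$$

As $\beta$ is supported on $i\le\ell$,

$$|S_t^{-1}\beta|\le\|S_t^{-1}\Delta\|\,|\Delta^{-1}\beta|=O_P(1/\Delta_\ell).$$

By Cauchy–Schwarz,

$$\beta_\ell^2\le(\beta^\top S_t^{-1}\beta)(e_\ell^\top S_te_\ell)\le(\beta^\top S_t^{-1}\beta)\,|G_te_\ell|.$$

Multiply (4) by $\beta$. When $\bar p_t>0$, these estimates yield

$$\theta^\top O_t\beta\ge\frac{\Lambda\bar p_t\beta_\ell^2}{\Lambda\bar p_t|\beta_\ell|+O_P(1)}-O_P(d^{\varepsilon-5/8}+d^{-1/2}).\tag{6}$$

Initially $p_1=p_0\sim\mathcal N(0,1/d)$. Replacing $\beta$ by $-\beta$ if necessary, we have $p_0\ge d^{-1/2}/\log d$ with high probability. The error in (6) is negligible compared with both $\Lambda p_0$ and $1$. By induction over the finitely many steps, with high probability $p_t$ is nondecreasing and

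$$p_{t+1}-p_t\ge\frac1{2T}\min\Big\{d^{\varepsilon/2}p_{t-1},\ \frac{|\beta_\ell|}3\Big\}\qquad(1\le t<T).$$

It follows that $p_{2j}\ge\min\{d^{j\varepsilon/3}p_0,\ |\beta_\ell|/(6T)\}$. For $j=\lceil2/\varepsilon\rceil$, the second entry is the minimum. Every step with $t\ge2j+1$ then adds at least $|\beta_\ell|/(6T)$. Since $2j+1\le T/2$,

$$|U_T^\top\theta|\ge p_T\ge|\beta_\ell|/12.$$

The left side does not depend on the basis of $\mathbb R^K$. As $\|U_T\|\le2$, some original gate has overlap at least $|\beta_\ell|/(24\sqrt K)$. Finally, $\Lambda\bar p_{T-1}\to\infty$ in probability, so by (5) the vector $G_{T-1}e_\ell$ has overlap $1-o_P(1)$.

**Part 2.** Now $\ell=K-1$, so $\Delta_\ell$ is the smallest entry of $\Delta$ and $\|S_t^{-1}\|=O_P(1/\Delta_\ell)$. Also $\Lambda\asymp d^{-\varepsilon}$. By (4),

$$|O_t^\top\theta|=O_P(d^{-\varepsilon}|\bar p_t|+d^{-1/2}).$$

Induction gives $|U_t^\top\theta|=O_P(d^{-1/2})$ for all $t\le T$. With high probability every gate has norm at least $1/3$. ∎

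#### A.2.5 Proof of Proposition 4.2

For a scalar function, $H_r(\chi)$ is the $r$-th derivative of $b\mapsto\mathbb E\chi(z_0+b)$ at zero. Let $\Phi,\varphi$ be the standard normal distribution function and density. For $\chi(t)=t\Phi(t/\sqrt V)$ and $u=1/(1+V)$, Gaussian integration by parts gives

$$\mathbb E\chi(z_0+b)=b\Phi(b\sqrt u)+\sqrt u\,\varphi(b\sqrt u).$$

Hence

$$(H_0,H_2,H_4)=\varphi(0)\sqrt u\,(1,\ 2-u,\ 3u^2-4u).\tag{7}$$

ReLU is the case $u=1$ and GELU is the case $u=1/2$. Their vectors are proportional to $(1,1,-1)$ and $(1,\frac32,-\frac54)$.

By [21], $\operatorname{sigmoid}(t)=\mathbb E\Phi(t/(2\sqrt Q))$, where $\sqrt Q$ has the Kolmogorov distribution: $\mathbb P(Q>q)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2q}$. This alternating series gives

$$\mathbb P(Q<\tfrac14)<0.04,\qquad \mathbb P(\tfrac12\le Q\le1)>0.4,\qquad \mathbb P(Q>2)<0.04.$$

ReLU and LeakyReLU span $t$ and $|t|$. The functions $|t|$, $\mathrm{GELU}-t/2$ and $\mathrm{SiLU}-t/2$ are even. So the matrix $(H_0,\dots,H_{K-1})$ is block triangular, and it suffices to check the leading minors of two blocks.

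*Even block: ReLU, GELU, SiLU in degrees $0,2,4$.* The leading $2\times2$ minor is nonzero by (7). Some linear functional sends (7) to $\sqrt u(1-u)(1-2u)$, and so annihilates ReLU and GELU. Its value on SiLU is $\mathbb E[V(V-1)(1+V)^{-5/2}]$ with $V=4Q$. The integrand is at least $0.12$ on $[2,4]$, at least $-1/4$ on $[0,1]$, and nonnegative elsewhere. The value therefore exceeds $0.048-0.01>0$.

*Odd block: $t$, ReLU², tanh in degrees $1,3,5$.* The function $t$ gives $(1,0,0)$, and ReLU² has $H_3=-H_5=2\varphi(0)$. Since $\tanh t=\mathbb E[2\Phi(t/\sqrt Q)-1]$, for tanh we have

$$H_3+H_5=2\varphi(0)\,\mathbb E[u^{3/2}(3u-1)],\qquad u=1/(1+Q).$$

The integrand is at least $0.17$ for $Q\in[\frac12,1]$, at least $-0.2$ for $Q>2$, and nonnegative elsewhere. So $H_3+H_5>0$. This settles $3\le k\le K\le6$.

For $k=5$, the function $t$ accounts for degree one. If $K=3$, the vectors $(H_0,H_4)$ of ReLU and GELU are independent. If $K=4$, ReLU² adds a vector $(H_0,H_2,H_4)\propto(1,2,0)$, and the three normalized vectors have determinant $3/4$. ∎

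### A.3 Proofs in Section 4.2

#### A.3.1 Proof of Theorem 4.3

Let $s_1=\|M\|$ and $\Sigma=M^\top M/s_1^2$. By Lemma A.2, $s_1\asymp s$ with high probability. Condition on an initialization in an event of probability arbitrarily close to one on which, with suitable constants:

- the bounds of Lemma A.1 hold;
- $\Sigma$ has a top unit eigenvector $U_*=\Theta+O(1/d)$, and its other eigenvalues are $O(1/d)$;
- $|U_0|\le C$, and $p_0=\langle U_*,U_0\rangle$ satisfies $|p_0|\asymp d^{-1/2}$.

Put $\lambda=\eta s_1=o(1)$ and $L=\lambda T\asymp\log d$. Choose $C_0$ so that $(1+\lambda)^T\ge d$.

We first omit the errors of Lemma A.3 and restore them at the end. With martingale differences $Z_t,\zeta_t$,

$$U_{t+1}=U_t+\eta(M^\top a_t+Z_t),\qquad a_{t+1}=a_t+\eta(MU_t+\zeta_t).$$

Setting $b_t=M^\top a_t/s_1$ and $Z_t'=M^\top\zeta_t/s_1$ gives $b_0=0$ and

$$U_{t+1}=U_t+\lambda b_t+\eta Z_t,\qquad b_{t+1}=b_t+\lambda\Sigma U_t+\eta Z_t'.\tag{8}$$

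Define

$$\nu=\min\{m,d^\ell\}^{-1/2},\qquad \varrho_t=1+d^{-1/2}(1+\lambda)^t,\qquad X=1+\max_{t\le T}\frac{\mathbb E|U_t|^2}{\varrho_t^2}<\infty.$$

**Noise.** Martingale differences $Y_n$ with values in $L^4$ satisfy $\mathbb E\|\sum_n Y_n\|_4^2\le3\sum_n\mathbb E\|Y_n\|_4^2$, by the 2-smoothness of $L^4$ [22]. In

$$F_t=\eta\sum_{n<t}\Psi^\top(MU_n+\zeta_n),$$

apply this to the noise and the triangle inequality to the drift. Lemma A.1 gives $\|J_i\|_4\le Cs\nu$ and $\|\kappa_i\|_4\le C\nu$, so

$$\mathbb E\|F_t\|_4^2\le CX\varrho_t^2\nu^2(L^2+\eta^2T).$$

By Hölder, both $d^{-1}\mathbb E|Z_t|^2$ and $\mathbb E\langle U_*,Z_t\rangle^2$ are at most $C\mathbb E\|F_t\|_4^2$. Also $\mathbb E|Z_t'|^2\le C\nu^2X\varrho_t^2$. Therefore

$$\eta^2T\,\mathbb E\big[d^{-1}|Z_t|^2+\langle U_*,Z_t\rangle^2+|Z_t'|^2\big]\le CX\varrho_t^2\delta^2/d,\tag{9}$$

where $\delta^2=d\nu^2\eta^2T(L^2+\eta^2T)$. The hypotheses give $\sqrt d\,\nu\le1$ and $\sqrt d\,\nu\,\eta^2T\le C\log^{-3}d$. Hence $\delta^2\le C/\log d$.

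**The top direction.** By (8), the scalars $\langle U_*,U_t\pm b_t\rangle$ start at $p_0$. At each step they are multiplied by $1\pm\lambda$ and receive the noise $\eta\langle U_*,Z_t\pm Z_t'\rangle$. Since $(1+\lambda)^{t-n}\varrho_n\le2(1+\lambda)^t$, (9) gives

$$\langle U_*,U_t\rangle=\tfrac12\big[(1+\lambda)^t+(1-\lambda)^t\big]p_0+r_t,\qquad \mathbb Er_t^2\le CX\delta^2(1+\lambda)^{2t}/d.\tag{10}$$

**The other directions.** For an eigenvalue $\mu\le C/d$ of $\Sigma$, the transition matrix of (8) is $\begin{pmatrix}1&\lambda\\\lambda\mu&1\end{pmatrix}$. For $n\le T$, the two entries in the first row of its $n$-th power are at most $\cosh(L\sqrt\mu)\le2$ and $\sinh(L\sqrt\mu)/\sqrt\mu\le2L$.

Let $U_t^\perp$ be the part of $U_t$ orthogonal to $U_*$. Then (9) gives

$$\mathbb E|U_t^\perp|^2\le C+CX\delta^2\varrho_t^2(1+L^2/d).\tag{11}$$

**Closing the estimates.** Equations (10) and (11) imply $X\le C+C\delta^2X$, so $X=O(1)$. At time $T$ we have $\varrho_T\ge\sqrt d$. By (10), $|\langle U_*,U_T\rangle|\ge c\varrho_T$ with high probability. By (11), $|U_T^\perp|=o_P(\varrho_T)$. Thus $U_T/|U_T|=\pm\theta\beta^\top+o_P(1)$.

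**Linearization errors.** Include the errors until the bound in Lemma A.3 first fails or its norm limit is exceeded, and set them to zero from then on. By linearity of the formulas above, they add at most $d^{C_1-A_0}$ to $U_t$ and to $\|F_t\|_4$, where $C_1$ does not depend on $A_0$. For large $A_0$, all estimates therefore persist.

They also give $\mathbb E(|U_t|^2+|a_t|^2)\le d^{C_1}$, after increasing $C_1$. By Markov's inequality and a union bound, with high probability the limit $d^{A_0}$ is never reached. The modified process then coincides with SGD. ∎

#### A.3.2 What a Few Projections Reveal

Let $\bar\mu=d^{-1/2}\log d$.

**Lemma A.7.** *Let $Q\in\mathbb R^{d\times q}$ have orthonormal columns and $|Q^\top\theta|\le\bar\mu$. If $\chi$ has order at least $j$, then*

$$\big\|\mathbb E[\chi(z)\mid Q^\top x]\big\|_2\le C_{j,q}\,\bar\mu^j\|\chi\|_2.$$

*Proof.* The conditional expectation averages over the orthogonal maps $R$ that fix $Q$. It is an orthogonal projection preserving each $\mathcal H_r$. So it suffices to bound $Y_r=\mathbb E[h_r(z)\mid Q^\top x]$ uniformly in $r\ge j$.

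For $r\ge2j$, (1) and (2) give $\|Y_r\|_2^2=\mathbb E_RP_r(\theta\cdot R\theta)\le C\bar\mu^{2j}$. Here we used that $\theta\cdot R\theta$ has $L^{2j}$ norm $O(\bar\mu^2+d^{-1/2})$.

For $j\le r<2j$, $Y_r$ is a polynomial of degree at most $r$ in $Q^\top x$. The moments of $Q^\top x$ converge to Gaussian moments, so the coefficients of this polynomial are $O(\|Y_r\|_2)$. The projection formula gives

$$\|Y_r\|_2^2=N_r^{-1/2}Y_r(\sqrt d\,\theta)\le Cd^{-r/2}(\log d)^r\|Y_r\|_2.\qquad\blacksquare$$

#### A.3.3 Proof of Theorem 4.4

**Orthonormal frames.** We write $V_t=Q_tR_t$, where $Q_t$ has orthonormal columns. By rotation invariance, we may take $Q_0$ uniform and independent of $R_0=(V_0^\top V_0)^{1/2}$. Decompose

$$x_t=Q_t\omega_t+\sqrt{d-|\omega_t|^2}\;\hat x_t,$$

where $\omega_t=Q_t^\top x_t$ and $\hat x_t$ is a unit vector orthogonal to $Q_t$.

The update expresses $V_{t+1}$ as $[Q_t,\hat x_t]$ times a $(q+1)\times q$ matrix. A QR factorization $E_tR_{t+1}$ of that matrix defines $Q_{t+1}=[Q_t,\hat x_t]E_t$. By induction, $E_t$ and $R_{t+1}$ depend only on the seed, $R_0$ and $(y_n,\omega_n)_{n\le t}$.

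Put $\pi_t=Q_t^\top\theta$ and $\xi_t=\sqrt d\,\theta\cdot\hat x_t$. Since each $E_t$ has orthonormal columns, every coordinate of $\sqrt d\,\pi_t$ has the form

$$\sqrt d\;b\cdot\pi_0+\sum_{n<t}b_n\xi_n,\qquad |b|^2+\sum_nb_n^2=1,\tag{12}$$

with coefficients determined by the same quantities. Let $T=\lfloor\bar\mu^{-2(k-1)}\rfloor$, and let $t_*$ be the first time at which $|\pi_t|>\bar\mu$. We must bound $\mathbb P(t_*\le T)$.

**One step.** Condition on the past, with $t<t_*$. Call the *reference law* of $(y,\omega)$ the law under which $y$ is a uniform sign independent of $\omega$. It does not depend on $Q_t$.

Let $\bar g_t(\omega)=\mathbb E[g(z)\mid\omega]$. The true law of $(y_t,\omega_t)$ has density $1+y\bar g_t(\omega)$ with respect to the reference law. By Lemma A.7, $\|\bar g_t\|_2\le C\bar\mu^k$.

Given $(y_t,\omega_t)$, the vector $\hat x_t$ has density $(1+yg)/(1+y\bar g_t)\le2/c_0$ with respect to the uniform law. So $\xi_t$ is conditionally sub-Gaussian with a constant parameter. Its conditional mean is

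$$\mu_t=\frac{y_t\,\mathbb E[g(z)\xi\mid\omega_t]}{1+y_t\bar g_t(\omega_t)},\qquad |\mu_t|\le C.$$

Since $z=\pi_t\cdot\omega+\sqrt{1-|\omega|^2/d}\;\xi$,

$$\sqrt{1-|\omega|^2/d}\;\mathbb E[g\xi\mid\omega]=\mathbb E[zg\mid\omega]-(\pi_t\cdot\omega)\,\bar g_t(\omega).$$

By Lemma A.7, the right side has $L^2$ norm at most $C\bar\mu^{k-1}+C\sqrt d\,\bar\mu^{k+1}\le C\bar\mu^{k-1}$. The event $|\omega|^2>d/2$ has exponentially small probability. Under the reference law, therefore,

$$\mathbb E\mu_t^2\le C\bar\mu^{2(k-1)}.\tag{13}$$

**Change of measure.** Define a law $\mathbb Q$ as follows. The pairs $(y_t,\omega_t)$ are i.i.d. from the reference law. Before $t_*$, the vector $\hat x_t$ has its true conditional law given $(Q_t,y_t,\omega_t)$. From $t_*$ on it is uniform, and we set $\mu_t=0$.

Up to time $t_*\wedge T$, the likelihood ratio $d\mathbb P/d\mathbb Q$ is $\prod_{t<t_*\wedge T}(1+y_t\bar g_t(\omega_t))$. Its second moment under $\mathbb Q$ is at most $(1+C\bar\mu^{2k})^T\le C$. By Cauchy–Schwarz,

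$$\mathbb P(t_*\le T)\le C\,\mathbb Q(t_*\le T)^{1/2}.\tag{14}$$

Under $\mathbb Q$, condition on the seed, $R_0$ and *all* pairs $(y_t,\omega_t)$. This fixes the coefficients in (12). It does not change the law of $Q_0$ or the successive conditional laws of the $\hat x_t$. Hence $\sqrt d\,b\cdot\pi_0+\sum_nb_n(\xi_n-\mu_n)$ is sub-Gaussian with a constant parameter.

The rest of (12) is at most $(\sum_{n<T}\mu_n^2)^{1/2}$ in absolute value. Without the conditioning, (13) and $|\mu_n|\le C$ give

$$\mathbb E_{\mathbb Q}\exp\Big(\sum_{n<T}\mu_n^2\Big)\le(1+C\bar\mu^{2(k-1)})^T\le C.$$

So each coordinate (12) exceeds $q^{-1/2}\log d$ in absolute value with $\mathbb Q$-probability at most $Ce^{-c\log^2d}$. A union bound over the $q(T+1)$ coordinates, followed by (14), proves the theorem. ∎
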